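# The Long-Delay Mean-Square Exponent of LPV Time-Delay Systems with Poissonian Jumps: Continuously Distributed versus Countable Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear parameter-varying (LPV) systems with a Poissonian parameter $\rho$ and delay $h\sigma(\rho)$, as $h\to\infty$ at fixed jump rates. We assume that the jump kernel is bounded above and away from zero, that $\sigma$ is bounded away from zero, and that the delay-free part is mean-square exponentially stable. If the delay has an absolutely continuous law, then $h$ times the mean-square growth exponent converges to the larger of two numbers. One comes from a characteristic equation at zero frequency, the other from a compact operator on autocovariances. For constant matrices and a constant kernel, the second number is negative exactly when some member of a sequence of linear matrix inequalities (LMIs) is feasible. In that setting we also give a rank condition for stabilization, and show that countably many delay values behave differently: some systems are stable at all long delays under every absolutely continuous law, and unstable under every finite or countable one.

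**Keywords:** LPV systems, stochastic hybrid systems, long delay, mean-square stability, Poissonian jumps.

## 1. Introduction

LPV systems with Poissonian jumps extend Markov jump linear systems (MJLS) to a continuum of modes. Briat [2] treated the delay-free case. Zakwan [1] added a parameter-dependent delay and proposed sufficient LMI conditions for stability and state-feedback design. These conditions resemble those for finitely many modes, with integrals in place of sums. This raises a question: *does a continuum of delay modes produce any stability behavior that countably many modes cannot?* We show that it does when the delay is long.

For a constant delay and a Hurwitz matrix $A$, long-delay stability is governed by the peak spectral radius of $G(j\omega)=(j\omega I-A)^{-1}A_d$ over all frequencies [3], [4]. For finitely many randomly switched delays, necessary and sufficient mean-square conditions are available at each fixed choice of the delays, in terms of infinite-dimensional operators [5], [6]. Varying the delay is also known to help. This has been observed for random spindle speeds in machining [7], and analyzed by averaging for fast periodic variation [8] and fast Markovian switching [9], [10]. Averaging lets the switching rate grow at a fixed delay. To our knowledge, the opposite limit of long delays at a fixed rate has not been determined.

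This paper makes three contributions, under Assumptions 1 and 2 below.

- For an absolutely continuous delay law, Theorem 1 identifies the limit of the rescaled mean-square exponent. The system matrices and the jump kernel may depend on the parameter. This decides long-delay stability unless the limit is zero.
- For constant matrices and a constant kernel, Theorem 2 makes the criterion computable, and Theorem 3 shows that it fails for countably many delays. For a resonant second-order system, the critical gain is $1.841\ldots$ under every absolutely continuous law and $1$ under every countable law.
- In the same constant setting, Theorem 4 gives a rank condition for stabilization by the memory controller of [1] at high intensity, and shows that it is sharp up to a boundary case.

The split of a second moment into a coherent and an incoherent part is borrowed from the theory of waves in random media [11]. Testing mean-square stability by the spectral radius of an operator on covariances is familiar for multiplicative noise [12].

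Section 2 describes the system and proves two lemmas. Sections 3 and 4 treat analysis and stabilization. Section 5 gives examples, and Section 6 concludes.

We write $|\cdot|$ for the Frobenius norm, $\operatorname{spr}$ for the spectral radius, $\mu$ for Lebesgue measure, and $\tilde f(t)=f(-t)^T$. The symbol $\lesssim$ hides constants that do not depend on $h$, the initial data or the processes involved, and are locally uniform in the exponent $\beta$.

## 2. System Description and Preliminaries

Consider

$$
\begin{aligned}
\dot x(t)&=A(\rho)x(t)+A_d(\rho)x(t-\tau(\rho))+B(\rho)u(t)+E(\rho)w(t),\\
z(t)&=C(\rho)x(t)+C_d(\rho)x(t-\tau(\rho))+D(\rho)u(t)+F(\rho)w(t),
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$, $\tau=h\sigma$, and a continuous initial function $\phi$ on $[-h,0]$. The parameter starts at $\theta_0$ in a compact set $\mathscr B$ with $\mu(\mathscr B)>0$. It jumps from $\rho$ into $d\theta$ at rate $\lambda(\theta,\rho)d\theta$. Only $h$ varies. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A(\rho)x$.

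**Assumption 1.** All coefficients are bounded Borel functions, $0<\lambda_-\le\lambda\le\lambda_+$, and $0<\sigma_0\le\sigma\le1$.

**Assumption 2.** There are $C_0,a>0$ with $\mathbb E_\theta|\Phi(t,0)|^2\le C_0e^{-2at}$ for all $t\ge0$ and all initial parameters $\theta$.

**Definition 1.** The system is mean-square stable (MSS) if $\mathbb E|x(t)|^2\to0$ for all $(\phi,\theta_0)$ when $u=0$ and $w=0$. Its $\mathcal L_2$-gain is the gain from adapted $w$ to $z$, with $\phi=0$ and $u=0$, in the norm $\|Y\|^2=\mathbb E\int|Y(t)|^2dt$.

**Definition 2.** The profile $\sigma$ is *continuously distributed* if the preimage of every Lebesgue-null set is null. It is *countable* if it takes finitely or countably many values.

For example, a nonconstant polynomial profile is continuously distributed.

We construct the parameter from a unit-intensity Poisson process $\Pi$ on $\mathbb R\times\mathscr B\times[0,\lambda_+]$, with natural filtration $\mathcal F_t$. At a point $(t,\theta,v)$, the parameter jumps to the *mark* $\theta$ if $v\le\lambda(\theta,\rho(t-))$. Points with $v\le\lambda_-$ always cause a jump. We call them *refreshes*; they occur at rate $\nu=\lambda_-\mu(\mathscr B)$.

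Running the construction from the latest refresh defines a stationary version $\bar\rho(t)$, $t\in\mathbb R$, whose marginal law $\eta$ is absolutely continuous. Bars denote quantities computed along $\bar\rho$.

We use the following standard results.

- **Mecke formula** [13]. For measurable $f\ge0$, $\mathbb E\sum_{p\in\Pi}f(p,\Pi)=\int\mathbb Ef(p,\Pi\cup\{p\})\,dp$.
- **Krein–Rutman theorem** [14]. Let a compact operator preserve a closed pointed convex cone with dense linear span. If its spectral radius is positive, then it is an eigenvalue, with an eigenvector in the cone and an adjoint eigenvector in the dual cone.
- **Wiener's lemma** [15]. If $m\in L^1(\mathbb R,\mathbb R^{n\times n})$ and $I-\hat m(\omega)$ is invertible for all real $\omega$, then $\delta I-m$ has a convolution inverse in $\delta I+L^1$.
- **Analytic Fredholm theorem** [16]. If $\mathcal K_\beta$ is an entire family of compact operators and $I-\mathcal K_\beta$ is invertible for one $\beta$, then it is invertible outside a discrete set.

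Let $\mathcal H$ be the Hilbert space of progressively measurable $n\times n$ matrix processes that vanish for $t<0$ and have $\|Y\|<\infty$. Vectors are treated as first columns. For $Y\in\mathcal H$, put
$$U(t)=Y(t-\tau(\rho(t))),\qquad \Gamma_Y(y)=\mathbb E\int Y(t+y)Y(t)^Tdt,$$
with $U(t)=0$ for $t<0$.

**Lemma 1.** *Let $0\le p\le q\le\sigma_0h$, and let $\mathcal N_t$ be the event of no refresh in $(t-q,t-p]$. Then*
$$\|1_{\mathcal N}U\|^2\lesssim e^{-\nu(q-p)/2}\|Y\|^2 .$$
*In particular, $\|U\|\lesssim\|Y\|$.*

*Proof:* Consider first the times $t\ge\tau(\rho(t))$ with no jump in $(s,t]$, where $s=t-\tau(\rho(t))$. For these times $t=s+\tau(\rho(s))$, so $t\mapsto s$ is an injective piecewise translation. There is also no refresh in $(s,s+\sigma_0h]$, an event independent of $Y(s)$. These times contribute at most $e^{-\nu\sigma_0h}\|Y\|^2$.

At any other time with $U(t)\ne0$, the value $\rho(t)$ is the mark $\theta$ of a point at time $t-r$, where $r<\tau(\theta)$ and $(t-r,t]$ contains no refresh. Sum over all such points and apply the Mecke formula. Adding the point does not change $Y(t-\tau(\theta))$. The absence of refreshes from $(t-r,t]\cup(t-q,t-p]$ is independent of this value and has probability at most $e^{-\nu(r+q-p)/2}$. Integrating in $t,r,\theta$ gives the bound $2\lambda_+\mu(\mathscr B)\nu^{-1}e^{-\nu(q-p)/2}\|Y\|^2$. $\square$

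**Lemma 2.** *Let $0\le L<d\le\sigma_0h$ and $r,r'\in[0,L]$. Let $f_t=f(\rho(t+\cdot))$, where $f$ is a measurable scalar function of the path on $[-L,0]$ with $|f|\le1$. Let either $V(t)=U(t-r')$, or $V$ be a square-integrable process with $V(t)$ measurable for $\mathcal F_{t-d}$. Replace $\rho$, in $f_t$ and in the delays, by a copy of $\bar\rho$ independent of $\Pi$. Then*
$$\mathbb E\int f_t\,U(t-r)V(t)^Tdt$$
*changes by $\lesssim e^{-\nu(d-L)/4}\|Y\|(\|Y\|+\|V\|)$.*

*Proof:* Both integrands vanish for $t<d$. Fix $t\ge d$. Build a stationary process $\rho'$ from the points of $\Pi$ after $t-d$ and from independent points before that time. It is independent of $\mathcal F_{t-d}$, and every value of $Y$ in the integrand is $\mathcal F_{t-d}$-measurable. Substituting $\rho'$ therefore gives the same expectation as substituting an independent copy.

The paths $\rho$ and $\rho'$ agree on $[t-L,t]$ outside the event $\mathcal N_t$ of no refresh in $(t-d,t-L]$. On this event, apply the Cauchy–Schwarz inequality to each integrand. For $\rho$, use Lemma 1 with $(p,q)=(L-r,d-r)$. For $\rho'$, independence and stationarity give
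$$\mathbb E\int1_{\mathcal N_t}|Y(t-r-\tau(\rho'(t-r)))|^2dt=e^{-\nu(d-L)}\|Y\|^2.\qquad\square$$

## 3. Stability and Performance Analysis

### 3.1 Stability Result for Continuously Distributed Delays

The *coherent exponent* is
$$\beta_c=\sup\{\operatorname{Re}\zeta:\det\Delta(\zeta)=0\},$$
where
$$\Delta(\zeta)=I-\int_{\mathscr B}e^{-\zeta\sigma(\theta)}M(\theta)A_d(\theta)\,\eta(d\theta),\qquad M(\theta)=\mathbb E_\theta\int_0^\infty\Phi(t,0)\,dt .$$

Let $\mathcal X$ be the space of continuous functions $\Gamma=\tilde\Gamma:\mathbb R\to\mathbb R^{n\times n}$ that vanish at infinity, with the supremum norm. Let $\mathcal C\subset\mathcal X$ be the cone of positive-definite functions. Functions with a smooth, compactly supported Fourier transform are dense in $\mathcal X$ and belong to $\mathcal C-\mathcal C$.

Write $s\sim s'$ if $\bar\rho$ has no jump between $s$ and $s'$. Put
$$\Psi(t,s)=e^{-\beta\sigma(\rho(s))}\Phi(t,s)A_d(\rho(s)),$$
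$$(\mathcal K_\beta\Gamma)(y)=\mathbb E\int_{-\infty}^y\int_{-\infty}^0 1_{s\sim s'}\,\bar\Psi(y,s)\Gamma(s-s')\bar\Psi(0,s')^T\,ds'\,ds. \tag{2}$$
The *incoherent exponent* is
$$\beta_i=\inf\{\beta:\operatorname{spr}\mathcal K_\beta<1\}.$$
Both exponents lie in $[-\infty,\infty)$ and do not depend on $h$. Set $\beta^*=\max(\beta_c,\beta_i)$.

Call $\beta$ *regular* if $\det\Delta$ has no zero on $\operatorname{Re}\zeta=\beta$ and $1$ is not an eigenvalue of $\mathcal K_\beta$.

**Lemma 3.** *The operator $\mathcal K_\beta$ is compact on $\mathcal X$, preserves $\mathcal C$, and maps bounded measurable $\Gamma=\tilde\Gamma$ into $\mathcal X$. All but countably many $\beta$ are regular, including every $\beta>\beta^*$.*

*Proof:* Restrict (2) to $s\ge y-L$ and $s'\ge-L$. By Assumption 2, the error in operator norm is $\lesssim e^{-aL}$. The restricted operator maps the unit ball of $L^\infty$ to uniformly Lipschitz functions. These decay uniformly, because $\mathbb P(s\sim s')\le e^{-\nu|s-s'|}$. The Arzelà–Ascoli theorem gives compactness, and stationarity gives the required symmetry.

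For $\Gamma\in\mathcal C$, the kernel $(\mathcal K_\beta\Gamma)(t-t')$ is the expectation of a sum of positive-definite kernels, one for each sojourn of $\bar\rho$. Each carries a weight $e^{-2\beta\sigma}$. Hence both $\mathcal K_\beta$ and $\mathcal K_\beta-\mathcal K_{\beta'}$, for $\beta\le\beta'$, preserve $\mathcal C$. Apply powers of $\mathcal K_\beta$ to a Krein–Rutman eigenvector of $\mathcal K_{\beta'}$ and take the trace at $y=0$. This shows that $\operatorname{spr}\mathcal K_\beta$ is nonincreasing, so every $\beta>\beta^*$ is regular.

Finally, $\Delta$ and $\mathcal K_\beta$ are entire, and tend to $I$ and $0$ along the positive real axis. The analytic Fredholm theorem completes the proof. $\square$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\sigma$ be continuously distributed, and let $u=0$, $w=0$.*

*(i) If $\beta>\beta^*$, then for all sufficiently large $h$, and all $\phi$, $\theta_0$ and $t\ge0$,*
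$$\mathbb E|x(t)|^2\lesssim h\,e^{2\beta t/h}\sup|\phi|^2 .$$

*(ii) If $\beta<\beta^*$, then for each $\theta_0$ and all sufficiently large $h$, there is a $\phi$ for which $e^{-2\beta t/h}\mathbb E|x(t)|^2$ is unbounded.*

*In particular, if $\beta^*<0$, then for all large $h$ the system is MSS and its $\mathcal L_2$-gain is bounded uniformly in $h$. If $\beta^*>0$, it fails to be MSS for all large $h$.*

*Proof:* **Step 1: the integral equation.** Define
$$(\mathcal T_\beta Y)(t)=\int_0^t\Psi(t,s)U(s)\,ds .$$
Let $\mathcal T^h_\beta$ be the same operator with the additional factor $e^{-\beta(t-s)/h}$. The Markov property, Assumption 2 and Lemma 1 give
$$\|\Psi(\cdot,\cdot-r)U(\cdot-r)\|\lesssim e^{-ar}\|Y\|.$$
By Minkowski's inequality, for large $h$:

- both operators are bounded on $\mathcal H$ and locally Lipschitz in $\beta$, uniformly in $h$ and $\theta_0$;
- $\|\mathcal T_\beta-\mathcal T^h_\beta\|\lesssim1/h$;
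- restricting the integral to $t-s\le L$ causes an error $\lesssim e^{-aL}$.

The same estimate shows that $\|\mathcal T_\beta^h\|\to0$ as $\beta\to+\infty$, uniformly in $h$.

Let $\chi(s)=\phi(s-\tau(\rho(s)))1_{0\le s<\tau(\rho(s))}$. By variation of constants, $Y(t)=e^{-\beta t/h}x(t)1_{t\ge0}$ satisfies
$$Y=W+\mathcal T_\beta^hY,\qquad W(t)=e^{-\beta t/h}\Big[\Phi(t,0)\phi(0)+\int_0^t\Phi(t,s)A_d(\rho(s))\chi(s)\,ds\Big]. \tag{3}$$
Moreover,
$$\|W-\Phi(\cdot,0)\phi(0)\|\lesssim\|\chi\|+|\phi(0)|/h.$$
Equation (3) determines $Y$ uniquely by the method of steps. For fixed $h$ and $\phi(0)$, dominated convergence allows us to make $\|\chi\|$ arbitrarily small by shrinking the support of $\phi$.

**Step 2: limits of autocovariances.** We prove the following claim.

*Let $\beta$ be regular and $h_k\to\infty$, with arbitrary initial parameters. Suppose $\|Y_k\|=1$ and $\|Y_k-\mathcal T_\beta Y_k-W\|\to0$ for a fixed $W\in\mathcal H$. Then there is $\Gamma\in\mathcal C$ with*
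$$\Gamma=\Gamma_W+\mathcal K_\beta\Gamma,\qquad\operatorname{tr}\Gamma(0)=1. \tag{4}$$

Put $\Gamma_k=\Gamma_{Y_k}$ and $\Theta_k(v)=\Gamma_k(h_kv)$. Both are bounded by $1$. Along a subsequence, they converge weak-$*$ in $L^\infty(\mathbb R)$ to $\Gamma$ and $\Theta$.

Let $H$ be an integrable random variable. Suppose that, on $\{H\ne0\}$, the random variable $\xi$ almost surely avoids any given null set. Then, for each fixed $r$,
$$\mathbb E[H\,\Theta_k(\xi+r/h_k)]\to\mathbb E[H\,\Theta(\xi)]. \tag{5}$$
Indeed, the law of $\xi$ weighted by $H$ has an $L^1$ density, and translation is continuous in $L^1$.

*Lags of order $h$.* Fix $v>0$. In
$$\Theta_k(v)=\mathbb E\int Y_k(t)Y_k(t-h_kv)^Tdt,$$
replace the first factor by $W+\mathcal T_\beta Y_k$. The term containing $W$ is at most $\|W1_{t\ge h_kv}\|$, which tends to zero. Truncate $\mathcal T_\beta$ at $L$ and apply Lemma 2 entrywise, with $d=h_k\min(v,\sigma_0)$. This gives
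$$\Theta_k(v)=\int_0^L\mathbb E\big[\bar\Psi(0,-r)\,\Theta_k(v-\sigma(\bar\rho(-r))-r/h_k)\big]dr+O(e^{-aL})+o(1).$$
Let $k\to\infty$ using (5), and then let $L\to\infty$. We obtain $\Theta=m*\Theta$ almost everywhere on $(0,\infty)$. Here $m$ is the density of the image of $e^{-\beta\sigma}MA_d\,\eta$ under $\sigma$. It is supported in $[\sigma_0,1]$, and $I-\hat m(\omega)=\Delta(\beta+j\omega)$.

Put $e=\delta I-m$. Since $e*\Theta$ vanishes on $(0,\infty)$ and $\tilde e$ is supported in $(-\infty,0]$, the function $f=e*\Theta*\tilde e$ vanishes on $(0,\infty)$. Also $f=\tilde f$, because $\Theta=\tilde\Theta$. Thus $f=0$ almost everywhere, and Wiener's lemma gives $\Theta=0$.

*Lags of order one.* Fix $y\ge0$. Replace both factors in $\Gamma_k(y)$ by $W+\mathcal T_\beta Y_k$. The cross terms tend to zero, because $\mathcal T_\beta Y_k$ vanishes before time $\sigma_0h_k$. Truncate at $L$ and apply Lemma 2 with window $L+y$ and $d=\sigma_0h_k$. Up to $O(e^{-aL})+o(1)$, the difference $\Gamma_k(y)-\Gamma_W(y)$ equals
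$$\int_{y-L}^y\int_{-L}^0\mathbb E\big[\bar\Psi(y,s)\,\Gamma_k(s-s'+h_k\xi)\,\bar\Psi(0,s')^T\big]ds'\,ds,$$
where $\xi=\sigma(\bar\rho(s'))-\sigma(\bar\rho(s))$.

If $s\not\sim s'$, then $\xi$ is formed from the marks of two distinct points of $\Pi$. Given the times, these marks are independent and uniform. Since there are countably many pairs of points, $\xi$ almost surely avoids any given null set. By (5) and $\Theta=0$, this part tends to zero.

If $s\sim s'$, then $\xi=0$, and $\Gamma_k$ is integrated against a fixed $L^1$ kernel in $s-s'$. Letting $k\to\infty$ and then $L\to\infty$ gives
$$\Gamma_k(y)\to\Gamma_W(y)+(\mathcal K_\beta\Gamma)(y).$$
Negative $y$ follow by transposition. Hence $\Gamma$ has a version in $\mathcal X$ that is the pointwise limit of $\Gamma_k$. Positive definiteness and the trace pass to the limit, which proves (4).

**Step 3: proof of (i).** For every compact set $J$ of regular exponents,
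$$\|Y\|\lesssim\|Y-\mathcal T^h_\beta Y\|\qquad(Y\in\mathcal H,\ \beta\in J,\ h\text{ large}), \tag{6}$$
uniformly in $\theta_0$. Otherwise, Step 1 and the claim with $W=0$ would give a nonzero fixed point of $\mathcal K_\beta$ for some $\beta\in J$.

Let $\beta>\beta^*$ and take $J=[\beta,\beta_2]$, where $\|\mathcal T^h_{\beta_2}\|\le1/2$. The set of exponents in $J$ at which $I-\mathcal T^h$ is invertible is nonempty and open. It is also closed, by (6). Thus the solution of (3) belongs to $\mathcal H$, and
$$\|Y\|\lesssim\|W\|\lesssim\sqrt h\sup|\phi|.$$
Applying the Minkowski and Cauchy–Schwarz inequalities to (3) at a fixed time gives
$$(\mathbb E|Y(t)|^2)^{1/2}\lesssim|\phi(0)|+\|\chi\|+\|U\|.$$
This proves (i).

If $\beta^*<0$, take $\beta=0$ and $W(t)=\int_0^t\Phi(t,s)E(\rho(s))w(s)ds$. Then $\|x\|\lesssim\|w\|$, and Lemma 1 gives $\|z\|\lesssim\|w\|$.

**Step 4: proof of (ii), incoherent case.** Suppose that (ii) fails along a sequence $h_k\to\infty$. Choose a regular $\beta'\in(\beta,\beta^*)$. For these $h_k$ and every $\phi$, the process $Z=e^{-\beta't/h}x1_{t\ge0}$ belongs to $\mathcal H$. Either $\beta'<\beta_i$ or $\beta'<\beta_c$.

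Assume first that $\beta'<\beta_i$. Choose matrix initial functions with $\phi_k(0)=I$ and $\|\chi_k\|\to0$. Then
$$Z_k-\mathcal T^{h_k}_{\beta'}Z_k\to W_0:=\Phi(\cdot,0).$$
By (6) and Step 1, $\|Z_k\|$ is bounded above and away from zero. Normalizing and applying Step 2 along a subsequence gives
$$\Gamma=\epsilon\,\Gamma_{W_0}+\mathcal K_{\beta'}\Gamma,\qquad\Gamma\in\mathcal C,\quad\epsilon>0.$$
Since $r=\operatorname{spr}\mathcal K_{\beta'}\ge1$, there is a nonzero positive functional $\Lambda$ with $\Lambda\mathcal K_{\beta'}=r\Lambda$. Then $\epsilon\Lambda(\Gamma_{W_0})=(1-r)\Lambda(\Gamma)\le0$, so $\Lambda(\Gamma_{W_0})=0$.

The Fourier transform of $\Gamma_{W_0}$ is the continuous function $\mathbb E[\hat W_0\hat W_0^*]$. We show that it is positive definite at every $\omega$. Suppose $q^*\hat W_0(\omega)=0$ almost surely, and let $T$ be the first refresh after time $0$. Splitting the integral at $T$ gives
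$$q^*\int_0^\infty e^{-j\omega t}\Phi(T+t,T)\,dt=-q^*\int_0^Te^{j\omega(T-t)}\Phi(t,0)\Phi(T,0)^{-1}dt .$$
The two sides are independent, so they equal a constant. The right side is $-Tq^*+O(T^2)$, and $T$ is arbitrarily small with positive probability. Hence the constant is zero, and then $q=0$.

Consequently, every $\Gamma'\in\mathcal X$ with a smooth, compactly supported Fourier transform satisfies $c\,\Gamma_{W_0}\pm\Gamma'\in\mathcal C$ for some $c>0$. Thus $\Lambda$ vanishes on a dense set, a contradiction.

**Step 5: proof of (ii), coherent case.** Assume now that $\beta'<\beta_c$. Choose $\zeta$ and $q\ne0$ with $\operatorname{Re}\zeta>\beta'$ and $q^*\Delta(\zeta)=0$. Choose a continuous $\psi$, supported in $(-\sigma_0,0)$, with $\int e^{-\zeta v}\psi(v)dv=q$.

Take $\phi(s)=\psi(s/h)$ with $h=h_k$, treating real and imaginary parts separately. By (6), $\|Z_k\|\lesssim\sqrt h$. Therefore the vectors
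$$X_k=\frac1h\int_0^\infty e^{-\zeta t/h}\,\mathbb Ex(t)\,dt$$
are bounded. Variation of constants and the Markov property give
$$X_k=\frac1h\,\mathbb E\int_0^\infty e^{-\zeta s/h}M_h(\rho(s))A_d(\rho(s))\,x(s-\tau(\rho(s)))\,ds,$$
where
$$M_h(\theta)=\mathbb E_\theta\int_0^\infty e^{-\zeta t/h}\Phi(t,0)dt=M(\theta)+O(1/h).$$

On $\{s\ge\tau\}$, apply Lemma 2 to $Z_k$, with $L=0$, $d=\sigma_0h$ and the deterministic factor $V(s)=e^{-(\zeta-\beta')s/h}1_{s\ge0}$. This part equals $(I-\Delta(\zeta))X_k+o(1)$.

On $\{s<\tau\}$, use $\mathbb P(\rho(s)\ne\bar\rho(s))\le e^{-\nu s}$. This part equals $(I-\Delta(\zeta))q+o(1)$.

Adding the two parts and multiplying by $q^*$ yields $q^*X_k=q^*X_k+|q|^2+o(1)$, a contradiction. $\square$

### 3.2 Stability Result for Constant Matrices

From now on, the plant matrices and the kernel $\lambda\equiv\lambda_0$ are constant. We take $\lambda_\pm=\lambda_0$. Then $\nu=\lambda_0\mu(\mathscr B)$ is the jump intensity and $\eta$ is uniform. In the rest of Section 3, $A$ is Hurwitz. Put
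$$g(t)=e^{At}A_d1_{t\ge0},\qquad G(s)=(sI-A)^{-1}A_d,\qquad\varphi(\zeta)=\int e^{-\zeta\sigma}d\eta .$$
Since the marks are independent of the jump times,
$$\Delta(\zeta)=I-\varphi(\zeta)G(0),\qquad\mathcal K_\beta=\varphi(2\beta)\mathcal K_0,\qquad\mathcal K_0\Gamma=g*(e^{-\nu|\cdot|}\Gamma)*\tilde g. \tag{7}$$
On spectral densities, $\mathcal K_0$ acts by
$$S\mapsto G(\ell_\nu*S)G^*,\qquad\ell_\nu(\omega)=\frac{\nu}{\pi(\nu^2+\omega^2)}.$$
The number $r_\nu=\operatorname{spr}\mathcal K_0$ does not depend on $\sigma$.

**Theorem 2.** *In this setting, let $\sigma$ be continuously distributed.*

*(i) We have $\beta_c<0$ if and only if $\det(I-\varphi(\zeta)G(0))\ne0$ on $\operatorname{Re}\zeta\ge0$. This holds whenever $\operatorname{spr}G(0)<1$. The exponent $\beta_i$ has the sign of $r_\nu-1$, and $r_\nu\le2\|g\|_2^2/\nu$.*

*(ii) We have $r_\nu<1$ if and only if there is $H(s)=\sum_{k=0}^NH_k(s+1)^{-k}$, for some $N$ and real matrices $H_k$, such that $Q(s)=H(s)+H(s)^*$ satisfies*
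$$Q(j\omega)\succ0,\qquad G(j\omega)^*Q(\nu+j\omega)G(j\omega)\prec Q(j\omega)\qquad(\omega\in\mathbb R\cup\{\infty\}). \tag{8}$$

*(iii) If $A_d=bc^T$ for vectors $b,c$, and $g_0(t)=c^Te^{At}b\,1_{t\ge0}$, then*
$$r_\nu=\max_{\|f\|_2=1}\int_{\mathbb R}e^{-\nu|t|}\,|(g_0*f)(t)|^2dt. \tag{9}$$

*Proof:* (i) By the Riemann–Lebesgue lemma, $\varphi(\zeta)\to0$ as $|\zeta|\to\infty$ in $\operatorname{Re}\zeta\ge-1$. So $\det\Delta$ has finitely many zeros there. Also $|\varphi|\le1$ on $\operatorname{Re}\zeta\ge0$, and $\varphi$ is strictly decreasing on $\mathbb R$ with $\varphi(0)=1$. The assertions follow from (7) and Young's inequality.

(ii) Regard $Q$ as a function of $\omega$. The Poisson formula gives $Q(\nu+j\omega)=(\ell_\nu*Q)(\omega)$. Suppose that (8) holds and $r_\nu>0$. Let $S$ be the spectral density of a Krein–Rutman eigenvector. Then
$$r_\nu\int\operatorname{tr}[(\ell_\nu*Q)S]=\int\operatorname{tr}[G^*(\ell_\nu*Q)G\,(\ell_\nu*S)]<\int\operatorname{tr}[Q(\ell_\nu*S)]=\int\operatorname{tr}[(\ell_\nu*Q)S].$$
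The last integral is positive, so $r_\nu<1$.

Conversely, let $r_\nu<1$. Define $\mathcal K'Q=G^*(\ell_\nu*Q)G$ on continuous Hermitian functions on $\mathbb R\cup\{\infty\}$ with $Q(-\omega)=\overline{Q(\omega)}$. If $\Gamma\in\mathcal C$ has spectral density $S$, then
$$\int\operatorname{tr}[(\ell_\nu*\mathcal K'^kI)S]=2\pi\operatorname{tr}(\mathcal K_0^k\Gamma)(0).$$
Concentrating $S$ near $\pm\omega$ bounds $\|\ell_\nu*\mathcal K'^kI\|_\infty$ by a constant times $\|\mathcal K_0^k\|$. Thus $Q=\sum_{k\ge0}\mathcal K'^kI$ converges uniformly, with $Q\succeq I$ and $Q-\mathcal K'Q=I$. Its Fejér means in the variable $(1-j\omega)/(1+j\omega)$ have the required form and converge uniformly. They therefore satisfy (8) eventually.

(iii) Products $XY$ and $YX$ of operators have the same nonzero eigenvalues. We use this twice. First, $\mathcal K_0$ factors through $\gamma=c^T\Gamma c$, which reduces it to $\gamma\mapsto g_0*(e^{-\nu|\cdot|}\gamma)*\tilde g_0$ on even functions. Second, factoring through the Fourier transform reduces this to
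$$f\mapsto|\hat g_0|\,\big(\ell_\nu*(|\hat g_0|f)\big)$$
on even $L^2$ functions. The last operator is compact and positive semidefinite on $L^2$. Its kernel is nonnegative and invariant under reflection, so its norm is attained on an even function. Plancherel's theorem gives (9). $\square$

For each $N$, the Kalman–Yakubovich–Popov lemma [17] turns (8) into finite-dimensional LMIs. At $\nu=0$, condition (8) is the usual frequency-dependent scaling test for $\operatorname{spr}G(j\omega)<1$. The jumps shift the multiplier on one side of the inequality by $\nu$.

### 3.3 Instability Result for Countable Delays

**Theorem 3.** *In the constant setting, let $\sigma$ be countable, taking distinct values $\sigma_i$ with probabilities $p_i>0$ under $\eta$. Suppose that $G(j\omega)$ has an eigenvalue $\kappa$ with $|\kappa|>1$ for some real $\omega$. Suppose also that either $\kappa$ is real and positive, or the $\sigma_i$ are linearly independent over $\mathbb Q$. Then, for every $\nu>0$, the system fails to be MSS for all large $h$.*

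*Proof:* Put $\varsigma=|\kappa|/\kappa$, and choose $\zeta_0>0$ with $\varphi(\zeta_0)=1/|\kappa|$. For each $l$, consider the set of real $\xi$ with
$$|e^{-j\xi\sigma_i}-\varsigma|<1/l\qquad\text{for all }i\le l.$$
It is nonempty, either trivially or by Kronecker's theorem. By almost periodicity it has bounded gaps. Letting $l$ grow slowly with $h$, we obtain $\omega_h\to\omega$ such that $e^{-j\omega_hh\sigma_i}\to\varsigma$ for every $i$.

Suppose that the system is MSS along a sequence $h\to\infty$. Start with $\sigma(\theta_0)=\sigma_1$, $\phi(0)=I$ and $\sqrt h\|\chi\|\to0$. Put
$$\tau_i=h\sigma_i,\qquad X_i(t)=\mathbb E[x(t)1_{\sigma(\rho(t))=\sigma_i}],\qquad X=\sum_iX_i .$$
For $t\ge\tau_i$, conditioning at time $t-\tau_i$ gives
$$\mathbb E[x(t-\tau_i)1_{\sigma(\rho(t))=\sigma_i}]=e^{-\nu\tau_i}X_i(t-\tau_i)+(1-e^{-\nu\tau_i})p_iX(t-\tau_i).$$
The Laplace transforms exist for $\operatorname{Re}s>0$ and satisfy
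$$\big((s+\nu)I-A-e^{-(s+\nu)\tau_i}A_d\big)\hat X_i=\delta_{i1}I+\varepsilon_i+p_i\big(\nu I+(1-e^{-\nu\tau_i})e^{-s\tau_i}A_d\big)\hat X .$$
The terms $\varepsilon_i$ come from the initial function, and $\sum_i|\varepsilon_i|\lesssim\sqrt h\|\chi\|$.

Set $s=j\omega_h+\zeta/h$, with $\zeta$ in a small closed disc around $\zeta_0$. The inverses of the matrices on the left converge, uniformly in $i$ and $\zeta$, to $R=((j\omega+\nu)I-A)^{-1}$. Solving for $\hat X_i$ and summing gives
$$\Delta_h(\zeta)\hat X=R+o(1),$$
where $\Delta_h$ is analytic and converges uniformly to
$$I-R(\nu I+\varsigma\varphi(\zeta)A_d)=R\,(j\omega I-A)\big(I-\varsigma\varphi(\zeta)G(j\omega)\big).$$
The determinant of this limit has an isolated zero at $\zeta_0$. By Hurwitz's theorem, $\Delta_h$ is singular somewhere in the disc for large $h$. This contradicts the invertibility of $R+o(1)$. $\square$

### 3.4 Discussion

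The delayed signal is spliced together from distant pieces of the past. With countably many delays, there are carrier frequencies close to any given one at which almost all pieces are in phase. A resonance then acts on the mean, whatever the jump rate. With continuously distributed delays, only zero frequency survives in the mean. The remaining power is spread by the kernel $\ell_\nu$ on each pass around the loop. For a scalar loop this gives a sharp contrast.

**Corollary 1.** *In the constant setting, let $A_d=bc^T$ and $|\hat g_0(0)|<1<\|\hat g_0\|_\infty$. There is a number $\nu^*\in(0,2\|g_0\|_2^2]$ such that, for every continuously distributed $\sigma$, the system is MSS for all large $h$ if $\nu>\nu^*$, and fails to be MSS for all large $h$ if $\nu<\nu^*$. For a countable $\sigma$ with rationally independent values, it fails to be MSS for all large $h$ at every intensity.*

*Proof:* By (9), $r_\nu$ is continuous and strictly decreasing. It tends to $\|\hat g_0\|_\infty^2$ as $\nu\to0$ and is at most $2\|g_0\|_2^2/\nu$. Define $\nu^*$ by $r_{\nu^*}=1$. The only possible nonzero eigenvalue of $G(j\omega)$ is $\hat g_0(\omega)$, so Theorems 1–3 apply. $\square$

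The analysis LMIs of [1] do not capture this effect in general. In the constant setting, averaging them over $\theta$ and $\rho$ removes the jump terms. Testing the result on $x(t-\tau)=x(t)$ then shows that $A+A_d$ must be Hurwitz. The example in Section 5.1 violates this requirement and is nevertheless MSS.

## 4. Stabilization by State-Feedback

We keep the plant matrices and the kernel constant, but allow $A$ to be unstable. Consider the memory controller of [1],
$$u(t)=K(\rho)x(t)+K_d(\rho)x(t-\tau(\rho)). \tag{10}$$
Call it *admissible* if its gains are bounded Borel functions and $A+BK(\rho)$ satisfies Assumption 2.

**Theorem 4.** *(i) Suppose that $(A,B)$ is stabilizable and*
$$\operatorname{rank}\,[\,A+\xi A_d,\ B\,]=n\qquad\text{for all }\xi\in\mathbb C,\ |\xi|\le1. \tag{11}$$
*Then there are constant admissible gains and a number $\nu_0$ such that, for every $\nu>\nu_0$ and every continuously distributed $\sigma$, the closed loop is MSS for all large $h$.*

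*(ii) Suppose that the rank drops at some $\xi$ with $|\xi|<1$. Then there is a continuously distributed $\sigma$ such that, for every $\nu$ and every admissible controller, the closed loop fails to be MSS for all large $h$.*

*Proof:* (i) Choose $K$ with $A_K=A+BK$ Hurwitz. The closed-loop static gain is
$$G(0)=-A_K^{-1}A_d-A_K^{-1}BK_d .$$
For $|\kappa|\ge1$, the matrix $[\kappa I+A_K^{-1}A_d,\ A_K^{-1}B]$ has the same rank as $[A+\kappa^{-1}A_d,\ B]$. By (11) and the Hautus test, some $K_d$ gives $\operatorname{spr}G(0)<1$. Apply Theorems 1 and 2(i), with $\nu_0=2\|g\|_2^2$ computed for the closed loop.

(ii) Choose $q\ne0$ with $q^*(A+\xi A_d)=0$ and $q^*B=0$. For any admissible controller, the closed-loop transition matrix satisfies
$$\tfrac{d}{dt}\,q^*\Phi(t,0)=q^*A\,\Phi(t,0).$$
Integrating and taking expectations gives $q^*AM(\theta)=-q^*$. In particular, $q^*A\ne0$, so $\xi\ne0$ whenever an admissible controller exists. It also follows that
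$$q^*A\,\Delta(\zeta)=q^*(A+\varphi(\zeta)A_d).$$
Take a continuously distributed $\sigma$ with values in $[1-\epsilon,1]$. As $\epsilon\to0$, $\varphi(\zeta)\to e^{-\zeta}$ locally uniformly. By Hurwitz's theorem, for small $\epsilon$ the equation $\varphi(\zeta)=\xi$ has a root with $\operatorname{Re}\zeta>0$. Thus $\beta_c>0$, independently of $\nu$ and of the gains, and Theorem 1 applies. $\square$

**Remark 1.** Up to the boundary case $|\xi|=1$, parameter-dependent gains do not enlarge the class of plants that can be stabilized in this sense for every continuously distributed profile.

## 5. Illustrations

### 5.1 Stability Analysis

Let
$$A=-I+2J,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad A_d=\kappa I,\qquad\kappa>0 .$$
Put $p=2/\nu$, and let $j_p'$ be the first positive zero of the derivative of the Bessel function $J_p$. The function $\gamma(y)=J_p(j'_pe^{-\nu|y|/2})$ is positive, vanishes at infinity, and satisfies $\gamma'(0)=0$. Bessel's equation gives
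$$-\gamma''+\gamma=(\nu j_p'/2)^2e^{-\nu|y|}\gamma .$$
Hence $\gamma$ is an eigenfunction of the scalar operator
$$kf=\tfrac{\kappa^2}2e^{-|\cdot|}*(e^{-\nu|\cdot|}f),$$
with eigenvalue $(2\kappa/(\nu j_p'))^2$. By (7), $\gamma(y)e^{2Jy}$ is an eigenfunction of $\mathcal K_0$ with the same eigenvalue.

Conversely, a Krein–Rutman eigenvector satisfies $r_\nu|\Gamma|\le k|\Gamma|$. Integrating against $e^{-\nu|y|}\gamma(y)$ gives the matching upper bound. Therefore
$$r_\nu=\Big(\frac{2\kappa}{\nu\,j'_{2/\nu}}\Big)^2 .$$

Take $\nu=2$, so that the threshold $r_\nu=1$ occurs at $\kappa=j_1'=1.841\ldots$ We have $\operatorname{spr}G(0)=\kappa/\sqrt5$, and $G(2j)$ has the eigenvalue $\kappa$. For $\kappa<1$, the inequality $\frac d{dt}|x|\le-|x|+\kappa|x(t-\tau)|$ gives pathwise exponential decay for any bounded delay. Theorems 1–3 now give the following behavior for all large $h$.

| Gain | Every continuously distributed $\sigma$ | Every countable $\sigma$ |
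|---|---|---|
| $\kappa<1$ | MSS | MSS |
| $1<\kappa<j_1'$ | MSS | not MSS |
| $\kappa>j_1'$ | not MSS | not MSS |

In the middle row, every fixed quantization of the delay profile, however fine, gives the wrong verdict once $h$ is large enough. The analysis LMIs of [1] are infeasible there for every $h$, because $A+A_d$ is unstable.

### 5.2 Stabilization by State-Feedback

Consider
$$\dot x_1=x_1+x_2-2x_2(t-\tau(\rho)),\qquad\dot x_2=u .$$
Condition (11) holds. The controller
$$u=-4x_1-3x_2+8x_2(t-\tau(\rho))$$
gives a Hurwitz delay-free part and a rank-one delayed term, with scalar loop transfer function $8s/(s+1)^2$. Its static gain is zero and $\|g_0\|_2^2=16$. By Corollary 1, for every $\nu>32$ and every continuously distributed profile, the closed loop is MSS for all large $h$.

Now take any constant admissible gains. The matrix
$$A+BK+\xi(A_d+BK_d)$$
is Hurwitz at $\xi=0$. At $\xi=1/2$ its first row is $[1\ \ 0]$, so it has the eigenvalue $1$. It therefore has an imaginary eigenvalue $j\omega$ for some $\xi\in(0,1/2)$. The closed-loop matrix $G(j\omega)$ then has the real eigenvalue $1/\xi>2$. By Theorem 3, for every countable profile and every intensity, the closed loop fails to be MSS for all large $h$.

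## 6. Concluding Remarks

Under Assumptions 1 and 2, a continuously distributed Poissonian delay has a long-delay exponent determined by a static characteristic equation and a covariance operator. Already for constant matrices, the resulting stability threshold can differ from that of every finite or countable MJLS. The passage to a continuum of modes in [1] thus changes both which systems are stable and which can be stabilized by constant admissible gains.

The results are asymptotic and do not give an explicit value of $h$ beyond which they apply. They leave open the borderline case $\beta^*=0$, singular continuous delay laws, and profiles that reach zero, such as the one simulated in [1]. It would also be useful to determine the limit of the $\mathcal L_2$-gain, which is only bounded here.
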